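\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Sum}{\textnormal{\textsc{Sum}}}
\newcommand{\Avg}{\textnormal{\textsc{Avg}}}
\newcommand{\Count}{\textnormal{\textsc{Count}}}
\newcommand{\Min}{\textnormal{\textsc{Min}}}
\newcommand{\Max}{\textnormal{\textsc{Max}}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\SigmaTwo}{\Sigma_2^p}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\mset}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\SOL}{\mathit{SOL}}

\title{The Expressive Power of Aggregates over Integer Databases\\
in Answer Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

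\begin{document}
\maketitle

\begin{abstract}
Son and Pontelli showed that the existence of a fixpoint answer set is in
$\NP$ for ground programs that use standard aggregates other than
$\Sum{\neq}$ and $\Avg{\neq}$. We ask which properties of a database of
binary integers can be expressed by a fixed non-ground program of this
kind. The language has no arithmetic and cannot create numbers; we assume
that the Herbrand universe contains $0$, $\pm1$, and the negatives of the
database constants. We prove that a property is expressible exactly when
it is in $\NP$ and depends on the numbers only through the signs of their
linear combinations with polynomially bounded integer coefficients. The
proof uses a transference theorem for lattices. Under the semantics of
Faber, Leone, and Pfeifer, the same statement holds with $\SigmaTwo$ in
place of $\NP$. Under the fixpoint semantics, the two excluded aggregates
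can be removed from all programs if and only if $\NP=\coNP$. If the number
of local variables per multiset is not allowed to grow, then we prove
unconditionally that $\Sum{\neq}$ cannot always be replaced by aggregates
other than these two.
\end{abstract}

\section{Introduction}

Normal logic programs under the answer set semantics express exactly the
$\NP$ properties of finite relational structures \cite{Fagin,Schlipf}.
Aggregates allow a program to work on numerical data as well. Son and
Pontelli \cite{SP} characterized the answer sets of programs with
aggregates by a fixpoint operator, in agreement with the semantics of
\cite{PDB}. They showed that the existence problem stays in $\NP$ as long
as $\Sum$ and $\Avg$ are not used with the relation $\neq$. We call such
programs \emph{tractable}. The complexity of ground programs is by now
well understood \cite{AFG}. It does not tell us, however, which problems
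about numbers can be solved by one program, with the instance supplied as
a set of facts.

\begin{example}\label{ex1}
Consider the tractable program
\[
\begin{array}{lll}
s(X)\leftarrow item(X),\naf t(X) &\quad&
\mathit{full}\leftarrow cap(Y),\ \Sum(\{X\mid s(X)\})=Y\\
t(X)\leftarrow item(X),\naf s(X) &&
\leftarrow \naf \mathit{full}
\end{array}
\]
Given facts for $item$ and $cap$, it has an answer set iff some of the
items fill the capacity exactly. This property is $\NP$-complete. Yet no
program can decide whether the capacity is even (Example~\ref{ex2}).

Now let the facts describe a capacity and a graph with weighted vertices.
We ask whether the graph is perfect and has no clique heavier than the
capacity. This can be decided in polynomial time \cite{GLS,CCLSV}. But the
usual witness is a weighted colouring, whose numbers need not occur in the
input. A program cannot store these numbers as constants. It can guess
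them as strings of bits, but it cannot read the bits of the input in order
to compare. It is not evident whether a program for this property exists.
\qed
\end{example}

This note determines the properties that tractable programs express. An
aggregate atom can only observe the sign of a linear combination of the
input numbers, with coefficients polynomial in the number of constants. We
call a property \emph{invariant} if it depends on the numbers only through
such signs. Invariance and membership in $\NP$ are easily seen to be
necessary. Our main result (Theorem~\ref{main}) is that together they are
sufficient, provided that $0$, $\pm1$, and the negatives of the input
numbers are available as constants. In particular, the property of perfect
graphs in Example~\ref{ex1} has a program.

The program guesses, in binary, a list of numbers that stands in for the
input. It must then confirm that the two lists agree on exponentially many
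signs. We show that polynomially many aggregate atoms are enough for this,
and that their sufficiency has a proof that can be checked in polynomial
time.

The same construction shows that the semantics of \cite{FLP} expresses
exactly the invariant $\SigmaTwo$ properties (Theorem~\ref{flp}). We then
return to the two aggregates excluded in \cite{SP}, and determine when
they can be replaced by tractable ones (Theorems~\ref{between}
and~\ref{width}).

\section{Preliminary Definitions}

\subsection{Language Syntax and Semantics}

We use the language of \cite{SP}, with the standard aggregate functions
and with integers as constants. Terms are variables or constants. An
\emph{aggregate atom} has the form
\[
aggr(\mset{X\mid \exists Z_1,\dots,Z_k.\ p(\bar Y)})\ \ \mathtt{op}\ \ R,
\]
where $aggr\in\{\Sum,\Avg,\Count,\Min,\Max\}$,
$\mathtt{op}\in\{=,\neq,<,\le,>,\ge\}$, and $R$ is a term. Every true
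instance of $p(\bar Y)$ contributes its value of $X$ to the multiset. The
$Z_i$ are the \emph{local variables}, and $k=0$ gives the set
$\{X\mid p(\bar Y)\}$. Over a Herbrand universe of size $h$, each value
occurs at most $h^k$ times. Averages are compared exactly. Atoms built
from $\Avg$, $\Min$, or $\Max$ are false on the empty multiset.

The head of a rule is an ordinary atom. Its body consists of ordinary
atoms, their negations, and aggregate atoms. A program is a finite set of
rules.

\begin{definition}[Width and Tractability]
The \emph{width} of a program is the largest number of local variables in
one of its aggregate atoms. A program is \emph{tractable} if it does not
use $\neq$ with $\Sum$ or $\Avg$.
\end{definition}

Let $P$ be a ground program and let $I,M$ be sets of ground atoms. For an
aggregate atom $\ell$, we write $(I,M)\models\ell$ if every $J$ with
$I\cap M\subseteq J\subseteq M$ satisfies $\ell$. Deciding this is the
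\emph{solution checking problem} of \cite{SP}. It is shown there to be in
$\coNP$, and to be polynomial for the atoms of tractable programs. The set
$K_M^P(I)$ consists of the heads of the rules whose positive body atoms
are in $I$, whose negated atoms are outside $M$, and whose aggregate atoms
satisfy $(I,M)\models\ell$. This operator is monotone in $I$.

\begin{definition}[Answer Set, \cite{SP}]
$M$ is a \emph{(fixpoint) answer set} of $P$ if $M=\mathit{lfp}(K_M^P)$.
\end{definition}

Since $K_M^P(M)\subseteq M$ says that $M$ is a model, we have the
following reformulation.
\begin{quote}
$(*)$ $M$ is an answer set iff it is a model and its atoms can be listed
as $a_1,a_2,\dots$ with $a_i\in K_M^P(\{a_1,\dots,a_{i-1}\})$ for all $i$.
\end{quote}
A \emph{constraint} $\leftarrow B$ abbreviates $f\leftarrow B,\naf f$ for
a new atom $f$. By $(*)$, its only effect is to discard the answer sets
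that satisfy $B$.

\subsection{Databases and Invariant Queries}

A \emph{database} $D$ is a finite set of facts over a fixed finite set of
predicates. Its constants are written in binary. Its \emph{universe} is
\[
U(D)=\{0,1,-1\}\cup\{a,-a\mid a\text{ occurs in }D\}.
\]
We include the negatives because an aggregate atom has a sum on one side
only; they let us move terms from one side to the other. We write
$x(D)=(x_1,\dots,x_n)$ for the increasing list of the positive elements of
$U(D)$. Thus $x_1=1$, and the universe has $u=2n+1\ge3$ elements.

\begin{definition}[Query]
A \emph{query} is a set $Q$ of databases. A program $P$ \emph{expresses}
$Q$ if the following holds for every $D$: the program $P\cup D$, grounded
over $U(D)$ and the constants of $P$, has an answer set iff $D\in Q$.
\end{definition}

A \emph{valuation} is a vector $y\in\Z^n$ with $1=y_1<\dots<y_n$. The
database $D[y]$ is obtained from $D$ by replacing each $\pm x_i$ with
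$\pm y_i$. The \emph{skeleton} of $D$ is $D^\circ=D[(1,2,\dots,n)]$. We
write $|c|$ for the Euclidean norm of a vector, $|c|_\infty$ for its
maximum norm, and $e_1,\dots,e_n$ for the unit coordinate vectors.

\begin{definition}[Invariance]
For $x,y\in\R^n$, let $x\sim_N y$ mean that
$\sgn(c\cdot x)=\sgn(c\cdot y)$ for all $c\in\Z^n$ with
$|c|_\infty\le N$. A query $Q$ is \emph{$k$-invariant} if
\[
D\in Q\iff D[y]\in Q
\]
for every $D$ and every valuation $y\sim_{u^k}x(D)$. It is
\emph{invariant} if it is $k$-invariant for some $k$.
\end{definition}

\begin{lemma}\label{necessary}
A query expressed by a program $P$ is invariant and belongs to
$\SigmaTwo$. If $P$ is tractable, then the query belongs to $\NP$.
\end{lemma}

\begin{proof}
The ground program has polynomial size. By $(*)$, it is enough to guess a
model $M$, a list of its atoms, and a rule for each atom, and then to make
polynomially many solution checks. This gives both complexity bounds.

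Let $P$ have width $k$, and let $b\ge1$ bound the absolute values of its
constants. The Herbrand universe $H$ has at most $h=u+2b$ elements. Put
\begin{equation}\label{bound}
N=2b\,h^{k+1},
\end{equation}
which is at most a fixed power of $u$. Let $x=x(D)$, and let $y\sim_N x$
be a valuation. Each element of $H$ is $c\cdot x$, where $c=\pm e_i$, or
$c=ae_1$ with $a$ zero or a constant of $P$. Since $N\ge2b$, the map
$c\cdot x\mapsto c\cdot y$ is a well-defined increasing bijection between
the two Herbrand universes. It fixes the constants of $P$ and takes $D$ to
$D[y]$.

Consider an aggregate atom in an interpretation where its multiset is
$\mset{a_1,\dots,a_s}$, so that $s\le h^{k+1}$. For $\Min$ and $\Max$, its
truth depends only on the order of $H$. For $\Sum$, $\Avg$, and $\Count$,
it depends on $s$ and on the sign of
\[
\textstyle\sum_i a_i-R,\qquad \sum_i(a_i-R),\qquad s\cdot1-R,
\]
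respectively. Each of these is a signed sum of at most $2h^{k+1}$ elements
of $H$, so it equals $c\cdot x$ with $|c|_\infty\le N$. Hence the
bijection preserves the truth of all aggregate atoms in all
interpretations, and therefore preserves answer sets.
\end{proof}

\begin{example}\label{ex2}
We have $(1,a)\sim_N(1,a+1)$ whenever $a>N$. So the query ``the capacity
is even'' is not invariant, and no program expresses it. The query about
perfect graphs in Example~\ref{ex1} is invariant, since it only compares
the capacity with sums of at most $u$ weights.
\qed
\end{example}

\section{A Characterization based on Sign Certificates}

We now prove the converse of Lemma~\ref{necessary} for tractable programs.
A ground program has only $u^{O(1)}$ atoms, however long the input numbers
are. So we first replace these numbers with short ones.

\begin{lemma}\label{short}
For every valuation $x$ and every integer $N\ge1$, there is a valuation
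$y\sim_N x$ with $|y|_\infty\le(n+1)\,(n+1)!\,N^{n+1}$.
\end{lemma}

\begin{proof}
If an integer system $Ay\le b$ in $n$ unknowns has an integer solution,
then it has one with $|y|_\infty\le(n+1)\Delta$, where $\Delta$ is the
largest absolute value of a subdeterminant of $[A\ b]$
\cite[Theorem~17.1]{Schrijver}. Apply this to the equation $y_1=1$
together with the conditions $c\cdot y\ge1$, $c\cdot y=0$, or
$c\cdot y\le-1$, according to the sign of $c\cdot x$, for all integer $c$
with $|c|_\infty\le N$. The vector $x$ is a solution.
\end{proof}

\subsection{Sign Certificates}

Suppose that $y$ is known in binary, while $x$ can only be examined
through \emph{tests}, that is, by asking for the sign of $t\cdot x$ for an
integer vector $t$. We want to prove that $x\sim_N y$ using few tests with
small entries.

Fix $y\in\Z^n\setminus\{0\}$ and an integer $N\ge1$. For a subspace $V$ of
$\R^n$ and $\delta>0$, let
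\[
B(V,\delta)=\{c\in V\mid |c|_\infty\le N,\ |c\cdot y|\le\delta\}.
\]
The integer points of this polytope will be the vectors whose signs have
not been confirmed yet.

\begin{definition}[Sign Certificate]
A \emph{sign certificate} for $(y,N)$ is a sequence of steps acting on a
pair $(V,\delta)$. Initially, $V=\R^n$ and $\delta$ is the least power of
two that is at least $N\sum_i|y_i|$. There are three kinds of steps.
\begin{itemize}
\item A \emph{cut} gives a vector $w\in\Z^n$ such that $|w\cdot c|<1$ for
all $c\in B(V,\delta)$. It replaces $V$ with $V\cap w^\perp$.
\item A \emph{halving} gives integer vectors $t_1,\dots,t_d$ that form a
basis of the vector space $V$ and satisfy $t_i\cdot y>0$. Every
$c\in B(V,\delta)$ with $c\cdot y\ge\delta/2$ must be a non-negative real
combination of them. The step replaces $\delta$ with $\delta/2$.
\item A \emph{stop} gives integer vectors $t_1,\dots,t_d$ that form a
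basis of $V$ and satisfy $t_i\cdot y=0$.
\end{itemize}
The last step, and no other, is a stop. The vectors $t_i$ of all the steps
are the \emph{tests} of the certificate.
\end{definition}

These conditions refer to all the real points of $B(V,\delta)$, so they
can be checked in polynomial time by linear programming. For a halving,
one minimizes each of the $d$ coordinates of $c$ in the basis
$t_1,\dots,t_d$.

\begin{example}
Let $y=(1,10)$ and $N=1$, so that initially $\delta=16$. A point of
$B(\R^2,16)$ with $c\cdot y\ge8$ has $c_2\ge0.7$. Hence $(2,1)$ and
$(-2,1)$ give a halving. On $B(\R^2,8)$ we have $|c_2|\le0.9$, so $(0,1)$
gives a cut. Four halvings with the test $(1,0)$ lead to $\delta=1/2$.
Then $(1,0)$ gives a cut, and we stop with $V=\{0\}$. The tests say that
$x_2>2x_1>0$, which indeed implies $x\sim_1y$.
\qed
\end{example}

\begin{lemma}\label{sound}
Let $x\in\R^n$. If $\sgn(t\cdot x)=\sgn(t\cdot y)$ for every test $t$ of a
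sign certificate for $(y,N)$, then $x\sim_N y$.
\end{lemma}

\begin{proof}
We show by induction that $\sgn(c\cdot x)=\sgn(c\cdot y)$ for all integer
$c$ with $|c|_\infty\le N$ that lie outside the current $B(V,\delta)$.
Initially there is no such $c$. A cut removes no integer point, because an
integer of absolute value less than $1$ is zero. Suppose that a halving
removes $c$. After changing the sign of $c$ if necessary, we have
$c\cdot y>\delta/2$. So $c$ is a non-zero, non-negative combination of
tests with $t_i\cdot x>0$, and $c\cdot x>0$. Finally, at the stop, both
$x$ and $y$ are orthogonal to $V$. This settles the remaining points.
\end{proof}

To construct certificates we need a transference theorem. Let $\Lambda$ be
a lattice of rank $d\ge1$ spanning a Euclidean space $V$. Let $\mu$ be the
largest distance from a point of $V$ to $\Lambda$. Let $\lambda^*$ be the
least norm of a non-zero linear functional on $V$ that takes integer
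values on $\Lambda$. Banaszczyk \cite{Banaszczyk} proved that
\begin{equation}\label{transference}
\mu\,\lambda^*\le d/2 .
\end{equation}
A small $\lambda^*$ will give us a cut. A small $\mu$ will let us round
the edges of a suitable cone to integer vectors.

\begin{lemma}\label{complete}
Every pair $(y,N)$ has a sign certificate of size polynomial in $n$,
$\log N$, and $\log|y|$, all of whose tests satisfy
$|t|_\infty\le45n^3N$.
\end{lemma}

\begin{proof}
We describe how to choose the next step, keeping $\delta\ge1/2$. If
$V=\{0\}$, we stop. If $\delta=1/2$ and $V\not\subseteq y^\perp$, we cut
with $w=y$. Otherwise, let $d=\dim V$ and give $V$ the inner product
$\langle\cdot,\cdot\rangle$ whose norm is defined by
\[
\|c\|^2=\frac{|c|^2}{nN^2}+\frac{(c\cdot y)^2}{\delta^2}.
\]
Then $\|c\|\le\sqrt2$ on $B(V,\delta)$. Since $V$ is defined by integer
equations, $\Lambda=V\cap\Z^n$ has rank $d$. By (\ref{transference}), we
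have $\lambda^*\le1/2$ or $\mu\le n$ in this norm.

\smallskip\noindent
\emph{Case 1: $\lambda^*\le1/2$.}
There is a non-zero functional $\varphi$ on $V$, integral on $\Lambda$,
with $|\varphi(c)|\le\|c\|/2$. As $\Z^n/\Lambda$ is torsion-free,
$\Lambda$ is a direct summand of $\Z^n$. So there is $w\in\Z^n$ with
$\varphi(c)=w\cdot c$ on $V$. We have $|w\cdot c|\le\sqrt2/2<1$ on
$B(V,\delta)$. Thus $w$ gives a cut that lowers $\dim V$.

We must also keep $w$ short. Since $\|c\|\le(1+2|y|)|c|$, the ordinary
orthogonal projection of $w$ on $V$ has length at most $1+|y|$. The
orthogonal complement of $V$ is spanned by the earlier cut vectors
$w_1,\dots,w_{j-1}$. Subtracting an integer combination of them from $w$
does not change $\varphi$, and yields a vector $w_j$ with
\[
|w_j|\le1+|y|+\sum_{i<j}|w_i|.
\]
A cut with $w_j=y$ obeys this bound too. Hence
$|w_j|\le2^{j-1}(1+|y|)$ for all $j$.

\smallskip\noindent
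\emph{Case 2: $\mu\le n$.}
In this case, unit vectors and orthogonality refer to
$\langle\cdot,\cdot\rangle$. Since $|c\cdot y|/\delta\le\|c\|$, there are
a unit vector $e\in V$ and $\gamma\in[0,1]$ such that
\[
(c\cdot y)/\delta=\gamma\langle e,c\rangle\qquad\text{for all }c\in V.
\]
Choose an orthonormal basis $f_1,\dots,f_d$ of $V$ with
$\sum_if_i=\sqrt d\,e$. Let
\[
v_i=e+10n\,(f_i-e/\sqrt d),
\]
and choose $t_i\in\Lambda$ with $\|t_i-4nv_i\|\le n$. The vector
$f_i-e/\sqrt d$ is the component of $f_i$ orthogonal to $e$. So
$\langle e,t_i\rangle\ge3n>0$ and $\|t_i\|\le4n(1+10n)+n\le45n^2$. It
follows that $|t_i|_\infty\le\sqrt n\,N\|t_i\|\le45n^3N$.

Let $g=\alpha e+g'$, with $g'$ orthogonal to $e$, be a unit vector of $V$.
We claim that
\begin{equation}\label{dual}
\langle g,t_i\rangle\ge0\text{ for all }i
\quad\Longrightarrow\quad
\|g'\|\le1/4\ \text{ and }\ \alpha>3/4 .
\end{equation}
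Indeed, the hypothesis gives
$\alpha+10n\langle g',f_i\rangle=\langle g,v_i\rangle\ge-1/4$ for all $i$.
The numbers $\langle g',f_i\rangle$ add up to zero, and their absolute
values add up to at least $\|g'\|$. So one of them is at most
$-\|g'\|/(2d)$, and therefore $\alpha\ge5\|g'\|-1/4$. As $\alpha\le1$, we
get $\|g'\|\le1/4$. Then $\alpha^2\ge15/16$ and $\alpha\ge-1/4$, which
proves the claim.

The $t_i$ form a basis of $V$. Otherwise some unit vector $g$ would be
orthogonal to all of them, and (\ref{dual}) would apply to both $g$ and
$-g$. If $\gamma=0$, the $t_i$ give a stop.

If $\gamma>0$, then $t_i\cdot y>0$. Moreover $\delta\ge1$, since we did
not cut with $y$. Let $c\in B(V,\delta)$ with $c\cdot y\ge\delta/2$. Then
$\langle e,c\rangle\ge1/2$ and $\|c\|\le\sqrt2$. Every unit vector $g$
satisfying the hypothesis of (\ref{dual}) therefore has
\[
\langle g,c\rangle\ge3/8-\sqrt2/4>0 .
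\]
By Farkas' lemma, $c$ is a non-negative combination of the $t_i$. So the
$t_i$ give a halving.

\smallskip
Every cut lowers the dimension, and $\delta$ never falls below $1/2$. So
we stop after at most $n$ cuts and $O(\log(2nN|y|))$ halvings. The bounds
on $w_j$ and $t_i$ now give the bound on the size.
\end{proof}

\subsection{From Certificates to Programs}

It remains to carry out tests by means of aggregates.

\begin{definition}[Record]
A \emph{$(k,r)$-record} of a database $D$ is a set of at most $u^r$ pairs
$(t,\sgn(t\cdot x(D)))$, where $t\in\Z^n$ and $|t|_\infty\le u^k$. For a
set $L$ of pairs, $Q(L,k,r)$ is the set of the databases $D$ such that
$(D^\circ,\rho)\in L$ for some $(k,r)$-record $\rho$ of $D$.
\end{definition}

We use the classical capture theorem in the following form
\cite{Fagin,Schlipf}. For every $\NP$ class of finite structures that is
closed under isomorphism, there is a normal program without constants,
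with new predicates in its heads, that has an answer set over a structure
iff the structure is in the class.

\begin{lemma}\label{program}
If $L\in\NP$, then $Q(L,k,r)$ is expressed by a tractable program of width
$k$. Its only aggregate atoms are $\Sum$ inequalities in constraints.
\end{lemma}

\begin{proof}
Let $\bar T$ and $\bar Z$ be tuples of $r$ and $k$ variables. The program
guesses arbitrary relations $lt(Y_1,Y_2)$, $use(\bar T)$, $s_+(\bar T)$,
$s_-(\bar T)$, and $row(\bar T,Y,\bar Z)$ on $U(D)$. Each relation $p$ is
guessed by a pair of rules $p\leftarrow\naf p'$ and
$p'\leftarrow\naf p$. The program also contains the fact $eq(Y,Y)$ and the
constraints
\[
\begin{array}{lll}
\leftarrow lt(Y_1,Y_2),\ E\le Y_1 &\quad&
\leftarrow \naf lt(Y_1,Y_2),\ E>Y_1\\
\leftarrow s_+(\bar T),\ S\le0 &&
\leftarrow \naf s_+(\bar T),\ S>0\\
\leftarrow s_-(\bar T),\ S\ge0 &&
\leftarrow \naf s_-(\bar T),\ S<0
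\end{array}
\]
where $E$ stands for $\Sum(\{X\mid eq(X,Y_2)\})$ and $S$ stands for
$\Sum(\mset{X\mid\exists\bar Z.\ row(\bar T,X,\bar Z)})$.

The first line forces $lt$ to be the order of $U(D)$. For a fixed
$\bar T$, let $\nu(a)$ be the number of tuples $\bar Z$ with
$row(\bar T,a,\bar Z)$. Let $t$ be the vector with entries
$\nu(x_i)-\nu(-x_i)$. Then $S=t\cdot x(D)$, and the other two lines force
$s_+$ and $s_-$ to state its sign. The possible vectors $t$ are exactly
the integer vectors with $|t|_\infty\le u^k$. So the tuples selected by
$use$ describe an arbitrary $(k,r)$-record $\rho$ of $D$.

Consider the structure formed by $D$ and the guessed relations. The pair
$(D^\circ,\rho)$ can be computed in polynomial time from any isomorphic
copy of it, by naming the $j$th element in the order $lt$ as $j-n-1$. So
$(D^\circ,\rho)\in L$ is an $\NP$ property of this structure, closed under
isomorphism. We add a normal program for it. By the splitting theorem
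\cite{LT}, a guess extends to an answer set iff it passes the constraints
and $(D^\circ,\rho)\in L$.
\end{proof}

\begin{theorem}\label{main}
A query is expressed by a tractable program if and only if it is invariant
and belongs to $\NP$. For a $k$-invariant query in $\NP$, the program can
be chosen to have width $k+4$ and to use aggregates only as $\Sum$
inequalities in constraints.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{necessary}. Let $Q\in\NP$ be $k$-invariant, and
put $N=u^k$. Let $L$ consist of the pairs $(D^\circ,\rho)$ for which there
are a valuation $y$ and a sign certificate for $(y,N)$, within the size
bounds of Lemmas~\ref{short} and~\ref{complete}, such that
\begin{itemize}
\item $(t,\sgn(t\cdot y))\in\rho$ for every test $t$ of the certificate;
and
\item $D^\circ[y]\in Q$.
\end{itemize}
Both $y$ and the certificate have size polynomial in $n$, so $L\in\NP$.
Choose $r$ such that these certificates have at most $u^r$ tests. We show
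that $Q=Q(L,k+4,r)$.

Let $D\in Q$. Take $y\sim_Nx(D)$ from Lemma~\ref{short}, but with $N$
replaced there by $u^{k+4}$, and let the size bound on $y$ in the
definition of $L$ be the one for this larger value. Thus
$y\sim_{u^{k+4}}x(D)$. By invariance, $D^\circ[y]=D[y]\in Q$. Take the
certificate for $(y,N)$ from Lemma~\ref{complete}. Since
$45n^3\le(2n+1)^4$, its tests satisfy $|t|_\infty\le u^{k+4}$. They
therefore have the same signs on $y$ as on $x(D)$. With these signs they
form a $(k+4,r)$-record $\rho$ of $D$, and $(D^\circ,\rho)\in L$.

Conversely, let $(D^\circ,\rho)\in L$ for a record $\rho$ of $D$, with
witness $y$. Then $x(D)$ and $y$ have the same sign on every test of the
certificate. By Lemma~\ref{sound}, $x(D)\sim_Ny$. Since $D[y]\in Q$,
invariance gives $D\in Q$.

The theorem now follows from Lemma~\ref{program}.
\end{proof}

In particular, recursion through aggregates adds no queries to the
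tractable language, and neither do $\Count$, $\Avg$, $\Min$, and $\Max$.

\begin{remark}
No single width suffices, so multisets cannot be replaced by sets. The
query $x_n>u^{k+4}$ is invariant and polynomial. For $N$ as in
(\ref{bound}) and $n$ large, we have
$(1,\dots,n-1,u^{k+4})\sim_N(1,\dots,n-1,u^{k+4}+1)$. Hence no program of
width $k$ expresses this query.
\end{remark}

\section{Related Work and Discussion}

We first compare Theorem~\ref{main} with earlier results. We then apply
its proof to the semantics of \cite{FLP} and to programs that are not
tractable.

\subsection{Capture Theorems and Point Location}

The theorems of \cite{Fagin,Schlipf,EGM} concern structures whose elements
have no numerical value. Capture theorems for structures with real weights
were obtained by Gr\"adel and Meer \cite{GM}; see \cite{HV} for the
additive case. Those logics quantify over real-valued functions, and so
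they can store the intermediate results of a numerical computation. The
language of \cite{SP} cannot do this. We are not aware of an earlier
characterization of the numerical queries that it expresses.

Replacing $x$ by a short vector $y\sim_Nx$ is the idea of Frank and Tardos
\cite{FT}, who compute $y$ by arithmetic on $x$. Locating $x$ by
polynomially many linear tests goes back to Meyer auf der Heide
\cite{MadH}. Fournier and Koiran \cite{FK} made this construction
effective with an $\NP$ oracle, and used it to transfer complexity
questions from the reals to bits. Their tests can have exponentially large
coefficients, which a multiset cannot supply.

The closest result to Lemma~\ref{complete} is due to Kane, Lovett, and
Moran. It follows from \cite[Corollary~1.9]{KLM} that
\begin{quote}
$(**)$ for every $x\in\R^n$ and $N\ge1$, there are $O(n^2\log^2(2nN))$
tests with $|t|_\infty\le2N$ such that every $x'\in\R^n$ with the same
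signs as $x$ on these tests satisfies $x'\sim_Nx$.
\end{quote}
The statement that given tests have this property quantifies over
exponentially many vectors. It is a $\coNP$ condition, and we cannot hand
it to a tractable program. Efficient certification by comparisons is also
the assumption behind the ellipsoid framework of \cite{CA}.
Lemma~\ref{complete} allows a polynomial factor in place of the factor
$2$, and obtains a certificate for every input that can be checked in
polynomial time. Its two cases follow the pattern of Lenstra's algorithm
\cite{Lenstra}. The use of transference to certify the absence of lattice
points goes back to \cite{LLS}.

\subsection{The Semantics of Faber, Leone, and Pfeifer}

A set $M$ is an \emph{FLP-answer set} of a ground program if it is a
minimal model of the rules whose bodies it satisfies \cite{FLP}. We call
these rules the \emph{reduct}. For disjunctive programs without
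aggregates, this is the usual notion of answer set. Constraints have the
same effect as before.

\begin{theorem}\label{flp}
A query is expressed by a program under the FLP semantics if and only if
it is invariant and belongs to $\SigmaTwo$. Tractable programs without
disjunction suffice.
\end{theorem}

\begin{proof}
Membership in $\SigmaTwo$ follows from the definition. The bijection in
the proof of Lemma~\ref{necessary} preserves FLP-answer sets as well, so
the query is invariant.

For the converse, repeat the proof of Theorem~\ref{main}. Now $L$ is in
$\SigmaTwo$. The capture theorem used in Lemma~\ref{program} holds for
$\SigmaTwo$ if disjunctive programs are allowed \cite{EGM}. It remains to
remove disjunction from the aggregate-free part of the resulting program.
We adapt a translation of Ferraris \cite{Ferraris}.

Consider a rule $A_1\vee\dots\vee A_s\leftarrow B$ with variables
$\bar Y$. For all $i\neq j$, take a new predicate $q_{ij}$ and add the
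rules
\[
q_{ij}(\bar Y,1)\leftarrow A_i,\quad A_i\leftarrow q_{ij}(\bar Y,1),\quad
q_{ij}(\bar Y,-1)\leftarrow A_j,\quad A_j\leftarrow q_{ij}(\bar Y,-1).
\]
Let $C_{ij}$ be $\Sum(\{X\mid q_{ij}(\bar Y,X)\})\ge0$. Replace the
disjunctive rule with the $s$ rules
$A_i\leftarrow B,(C_{ij})_{j\neq i}$.

Call an interpretation \emph{coherent} if each atom $q_{ij}(\bar a,\pm1)$
has the value of the atom that it copies, and all other $q_{ij}$-atoms are
false. An FLP-answer set is a model that contains only heads of rules, so
it is coherent. If $M$ is coherent, then so is every subset of $M$ that
satisfies the reduct for $M$.

On coherent interpretations, $C_{ij}$ means $A_j\rightarrow A_i$. Hence
each of the $s$ new rules is equivalent there to the disjunctive rule. A
coherent $M$ satisfies the body of at least one of them iff it satisfies
$B$: take $i$ with $A_i\in M$, or any $i$ if there is none. So, up to
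copies, the old and the new reduct have the same models contained in $M$.
The FLP-answer sets therefore correspond.
\end{proof}

\subsection{The Cost of Removing $\Sum{\neq}$ and $\Avg{\neq}$}

The solution checking problem for $\Sum{\neq}$ can itself be viewed as a
query.

\begin{definition}[Solution Query]
Let $in$ and $opt$ be predicates of arity $k+1$. A database belongs to
$\SOL_k$ if there is no relation $J$ with
$in\subseteq J\subseteq in\cup opt$ whose tuples have first components
adding up to $0$.
\end{definition}

This query is expressed by the following program of width $k$:
\[
\begin{array}{lll}
p(Y,\bar Y)\leftarrow in(Y,\bar Y) &\quad&
ok\leftarrow\Sum(\mset{X\mid\exists\bar Z.\ p(X,\bar Z)})\neq0\\
p(Y,\bar Y)\leftarrow opt(Y,\bar Y),\ ok && \leftarrow\naf ok
\end{array}
\]
Indeed, an answer set must contain $ok$, and so it interprets $p$ as
$in\cup opt$. But $ok$ has to be derived when only the tuples of $in$ have
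entered $p$. The query is $\coNP$-hard, by the reduction from subset sum
used in \cite{SP}: put the negated target in $in$ and the items in $opt$,
with zeros in the other positions.

Let $\mathcal{Q}_{tr}$ and $\mathcal{Q}_{all}$ be the classes of queries
expressed, under the fixpoint semantics, by tractable programs and by all
programs. Let $\mathcal{Q}_{FLP}$ be the class in Theorem~\ref{flp}.

\begin{theorem}\label{between}
We have
$\mathcal{Q}_{tr}\subseteq\mathcal{Q}_{all}\subseteq\mathcal{Q}_{FLP}$.
Each of the two inclusions is an equality if and only if $\NP=\coNP$. A
query that depends only on the skeleton of the database belongs to
$\mathcal{Q}_{all}$ if and only if it belongs to $\NP$.
\end{theorem}

\begin{proof}
The second inclusion follows from Lemma~\ref{necessary} and
Theorem~\ref{flp}. If $\NP=\coNP$, then $\SigmaTwo=\NP$, and the three
classes coincide by Theorems~\ref{main} and~\ref{flp}. If
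$\mathcal{Q}_{tr}=\mathcal{Q}_{all}$, then $\SOL_0\in\NP$, and so
$\NP=\coNP$.

Let $Q$ depend only on the skeleton. Then $Q$ is invariant, so $Q\in\NP$
implies $Q\in\mathcal{Q}_{all}$. Conversely, a program for $Q$ can be run
on $D^\circ$ in place of $D$. All constants then have absolute value
$O(n)$. Solution checking for $\Sum{\neq}$ and $\Avg{\neq}$ becomes a
subset sum problem with polynomially bounded numbers, which dynamic
programming solves in polynomial time. Hence $Q\in\NP$, by $(*)$.

Finally, non-3-colourability depends only on the skeleton and belongs to
$\mathcal{Q}_{FLP}$. If it belongs to $\mathcal{Q}_{all}$, then it is in
$\NP$, and $\NP=\coNP$.
\end{proof}

When the width is fixed, we can separate the first two classes without any
assumption.

\begin{theorem}\label{width}
Let $k\ge0$. Under the fixpoint semantics:
\begin{enumerate}
\item[(i)] no tractable program of width at most $k$ expresses $\SOL_k$;
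\item[(ii)] some tractable program of width $k+1$ expresses $\SOL_k$ if
and only if $\NP=\coNP$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix~A. In part (ii), necessity follows from
Lemma~\ref{necessary} and the hardness of $\SOL_k$. Assume that
$\NP=\coNP$. The sum associated with a relation $J$ is $c_J\cdot x(D)$,
where $|c_J|_\infty\le u^k$. The possible vectors $c_J$ are determined by
$D^\circ$. Let $L$ consist of the pairs $(D^\circ,\rho)$ such that no real
vector with the signs listed in $\rho$ is orthogonal to any $c_J$. The
complement of $L$ is recognized by guessing $J$ and solving a linear
program. So $L\in\coNP=\NP$.

Clearly $Q(L,k+1,r)\subseteq\SOL_k$. For a suitable $r$, the reverse
inclusion follows from $(**)$ with $N=u^k$, since $2u^k\le u^{k+1}$.
Lemma~\ref{program} gives the program.
\end{proof}

Thus part (i) cannot be improved by even one local variable without
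separating $\NP$ from $\coNP$.

\section{Conclusions and Future Work}

We have studied the language of \cite{SP} as a query language for integer
databases, over a universe that contains $0$ and $1$ and is closed under
change of sign. Its tractable programs express exactly the invariant
queries in $\NP$. Under the FLP semantics, the same programs express
exactly the invariant queries in $\SigmaTwo$.

Programs with $\Sum{\neq}$ and $\Avg{\neq}$ lie strictly between these two
classes unless $\NP=\coNP$. We have not given an exact description of
their queries. Two further questions remain open: whether the four extra
local variables in Theorem~\ref{main} can be reduced to one, and whether
stratified programs express all invariant polynomial-time queries.

\section*{Appendix A --- Proof of Theorem~\ref{width}(i)}

We construct a database in $\SOL_k$ and exponentially many perturbations
of it outside $\SOL_k$, such that each test available at width $k$ detects
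at most one perturbation. Regions with exponentially many facets were
known for the hyperplanes with coefficients in $\{0,\pm1\}$ \cite{CSS}.
Here we also have to deal with multiplicities, averages, and the constants
of the program.

\begin{proof}
Suppose that a tractable program $P$ of width at most $k$ expresses
$\SOL_k$. Let $b\ge1$ bound the absolute values of its constants. For a
large integer $m$, put
\[
n=3m+4,\quad u=2n+1,\quad \kappa=u^k,\quad h=u+2b,\quad N=2b\,h^{k+1}.
\]
We take $m$ so large that $h^k<2\kappa$.

\smallskip\noindent
\emph{A subspace with few small vectors.}
Let $W\subseteq\R^n$ consist of the vectors
\[
\big(a;\ \tau,\kappa\tau,\kappa\tau;\
\beta_1,\kappa(2\beta_1-\tau),\kappa(2\beta_1-\tau);\ \dots;\
\beta_m,\kappa(2\beta_m-\tau),\kappa(2\beta_m-\tau)\big)
\]
with real $a,\tau,\beta_1,\dots,\beta_m$. For $\beta\in\{0,1\}^m$, let
$\omega_\beta$ be the vector with $a=0$ and $\tau=1$. Every vector of $W$
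that is not a multiple of $e_1$ has at least three non-zero coordinates
after the first.

Call $c\in\Z^n$ \emph{narrow} if $|c|_\infty\le N$ and $|c_j|<2\kappa$ for
all but at most one $j\ge2$. In a narrow vector of $W$, the numbers $\tau$
and $\beta_i$ are integers. The repeated coordinates force $|\tau|\le1$
and $|2\beta_i-\tau|\le1$. So the vector is $ae_1$ or
$ae_1\pm\omega_\beta$, for some $\beta\in\{0,1\}^m$ and $|a|\le N$.

\smallskip\noindent
\emph{The numbers.}
The space $W$ is rational, and a rational vector space is not a finite
union of proper subspaces. So there is an integer vector $z$, orthogonal
to $W$, such that $c\cdot z\neq0$ for all integer $c\notin W$ with
$|c|_\infty\le N$.

Let $v^*=e_2$, so that $\omega_\beta\cdot v^*=1$. For
$\gamma\in\{0,1\}^m$, let $v^\gamma$ have the entry $\sum_i\gamma_i$ in
the position of $\tau$, the entry $1-2\gamma_i$ in the position of
$\beta_i$, and zeros elsewhere. Then $\omega_\beta\cdot v^\gamma$ is the
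Hamming distance between $\beta$ and $\gamma$. For
$\gamma\in\{0,1\}^m\cup\{*\}$, define
\[
x^\gamma=\lambda z+e_1+(N+1)v^\gamma ,
\]
where $\lambda$ is a positive integer. We have $x^\gamma_1=1$. For
$\lambda$ large enough, and for all integer $c$ with $|c|_\infty\le N$,
the following hold:
\begin{enumerate}
\item[(a)] if $c\notin W$, then
$\sgn(c\cdot x^\gamma)=\sgn(c\cdot z)\neq0$;
\item[(b)] if $c=ae_1$, then $c\cdot x^\gamma=a$;
\item[(c)] if $c=ae_1\pm\omega_\beta$ and $\beta\neq\gamma$, then
$c\cdot x^\gamma$ has the sign $\pm$.
\end{enumerate}
Consequently, for each narrow $c$, there is at most one
$\gamma\in\{0,1\}^m$ with $\sgn(c\cdot x^\gamma)\neq\sgn(c\cdot x^*)$.

Apply (a) to $e_j\pm Ne_1$ and to $e_i\pm e_j$, for distinct $i,j\ge2$.
This shows that the numbers $\pm x_j^\gamma$ with $j\ge2$ are distinct and
exceed $N$ in absolute value. It also shows that their signs and their
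relative order do not depend on $\gamma$.

\smallskip\noindent
\emph{The databases.}
Let $U^\gamma=\{0,\pm x_1^\gamma,\dots,\pm x_n^\gamma\}$, a set of $u$
elements. Let $D^\gamma$ consist of the fact $in(x_2^\gamma,0,\dots,0)$
and the facts $opt(\pm x_j^\gamma,\bar a)$, for all $j\ge3$ and
$\bar a\in(U^\gamma)^k$. Its universe is $U^\gamma$. The sums in the
definition of $\SOL_k$ are exactly the numbers $c\cdot x^\gamma$ with $c$
integral, $c_1=0$, $c_2=1$, and $|c_j|\le\kappa$ for $j\ge3$. These
vectors are narrow, and those in $W$ are exactly the $\omega_\beta$. By
(a) and (c), $D^*\in\SOL_k$. For $\gamma\in\{0,1\}^m$ we have
$\omega_\gamma\cdot x^\gamma=0$, so $D^\gamma\notin\SOL_k$.

\smallskip\noindent
\emph{Transferring an answer set.}
Identify the ground programs for $D^*$ and $D^\gamma$ by renaming
$\pm x_j^*$ as $\pm x_j^\gamma$. This renaming is increasing and fixes the
constants of $P$. Let $M$ be an answer set for $D^*$. The computation of
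the least fixpoint for $M$ asks a number of questions $(I,M)\models\ell$
that is polynomial in $m$. We show that each question changes its answer
for at most two vectors $\gamma$.

If $\ell$ uses $\Min$, $\Max$, or $\Count$, then the renaming preserves
its truth in every interpretation. For $\Count$, this is because a count
is at most $h^{k+1}\le N$, while a constant that is moved exceeds $N$ in
absolute value and keeps its sign.

Let $\ell$ use $\Sum$ or $\Avg$, with right-hand side $R$. For an
interpretation $J$ with multiset $\mset{a_1,\dots,a_s}$, let $q(J)$ be
$\sum_ia_i-R$ or $\sum_i(a_i-R)$, respectively. Making one more atom true
changes $q$ by $a$ or by $a-R$, where $a$ is the value that the atom
contributes. The sign of this change does not depend on $\gamma$. So there
are $J^-$ and $J^+$ between $I\cap M$ and $M$ that minimize and maximize
$q$ on this interval for all $\gamma$ at once.

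The relation of $\ell$ is not $\neq$, so the values of $q$ that satisfy it
form an interval. The answer to the question is therefore determined by
the signs of $q(J^-)$ and $q(J^+)$ and, for $\Avg$, by whether the
multiset is empty in $I\cap M$. Each $q(J^\pm)$ equals $c\cdot x^\gamma$
for a vector $c$ independent of $\gamma$, and $|c|_\infty\le N$ as in
Lemma~\ref{necessary}. For $j\ge2$ with $R\neq\pm x_j^\gamma$, the entry
$c_j$ is a difference of two multiplicities, so $|c_j|\le h^k<2\kappa$.
Hence $c$ is narrow, and its sign changes for at most one $\gamma$.

There are $2^m$ vectors $\gamma$. For large $m$, one of them changes no
answer. The fixpoint computation for $D^\gamma$ is then the same as for
$D^*$, so $M$ is an answer set for $D^\gamma$. This contradicts
$D^\gamma\notin\SOL_k$.
\end{proof}

\end{document}
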